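# Exponential lower bounds for the sound extraction of *M of N* rules from neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound methods of rule extraction tend to return very large sets of rules. The usual remedy is to let rules contain *M of N* conditions. We show that this remedy fails in the worst case, whatever extraction algorithm is used.

We consider rules that lead directly from inputs to an output, and whose bodies are conjunctions of *M of N* conditions and their negations. For infinitely many $n$, we give a single neuron with $n$ inputs and positive weights for which every sound and complete set of such rules has size greater than $2^{n^{1/100}}$. We then give a network with one hidden layer that one unsound rule describes with exponentially small error, although sound sets of size $2^{n^{1/100}}$ cover only an exponentially small fraction of its inputs. Priorities between rules bring every neuron down to quasi-polynomial size, but an exact description of the network remains exponential.

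The proofs rest on a switching lemma for conjunctions of exponentially many conditions. In circuit terms, they give exponential lower bounds for OR∘AND∘MAJ and THR∘AND∘MAJ circuits whose bottom gates have integer weights of magnitude at most $n^{1/100}$.

*Keywords:* Neural-symbolic integration; Rule extraction; *M of N* rules; Threshold circuits

## 1. Introduction

A set of rules explains a neural network only if it can be both trusted and read. D'Avila Garcez, Broda and Gabbay [6] secured the first requirement by proving their extraction algorithm sound. Their rule sets were large, however, and they suggested that soundness itself might be the cause. They proposed *M of N* simplifications and priorities between rules as ways of recovering readability [6, Section 6.4].

This raises a question about the rule language, independent of any algorithm. Once hidden neurons have been eliminated from the rules, as in the last step of their method, does a small network always have a small sound description by *M of N* rules?

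In this paper, we show that it does not. Let $n=q^{100}$, where $q$ is a sufficiently large odd integer. For rules whose bodies are conjunctions of possibly negated *M of N* conditions on the $n$ inputs, we prove the following.

(i) There is a neuron with positive weights that has no sound and complete rule set of size at most $2^q$ (Theorem 13).

(ii) There is a network with a single layer of $n$ hidden neurons whose output $o$ is active on all but a fraction $e^{-q^3/18}$ of the inputs. The fact $\to o$ thus has almost perfect fidelity. Yet a sound rule set of size at most $2^q$ covers a fraction at most $2^{-q}$ (Theorem 17).

(iii) With priorities, every neuron has an exact description of size $n^{O(\log n)}$ (Proposition 14). The network of (ii) still requires size greater than $2^q$ (Theorem 18).

(iv) There is a network with two hidden layers and $O(n)$ neurons that is not equivalent to any weighted vote of rules of size at most $2^q$ (Theorem 19).

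The networks are explicit, and no complexity assumption is used. The lower bounds also hold if conditions have integer coefficients of magnitude up to $q$.

In Section 2, we discuss related work. In Section 3, we define the problem precisely. In Section 4, we prove the switching lemma. In Section 5, we derive (i)–(iv). In Section 6, we conclude and discuss what remains open.

## 2. Related work

*M of N* conditions are central to the extraction method of Towell and Shavlik [23] and to the decision trees of Craven and Shavlik [5] (see [1] for a survey). Each leaf of such a tree is a rule of the kind studied here, so our bounds apply to these trees as well.

A set of our rules is a union of polytopes or, equivalently, a depth-three circuit with threshold gates at the bottom. These circuits arise in the work of Hansen and Podolskii [10] and in nearest neighbor representations [7]. We know of no earlier exponential lower bound for them, even with coefficients in $\{-1,0,1\}$.

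Lower bounds are known for several neighboring models. Chen, Oliveira and Servedio [4] showed that a weighted threshold function can require exponentially large *monotone* majority circuits of constant depth. Our neuron is of the same kind as theirs. Their theorem does not allow negation, which matters greatly: with negation, depth-two majority circuits of polynomial size compute every threshold function [9]. Chattopadhyay, Mahajan, Mande and Saurabh [3] proved that a majority of parities is hard for priority lists with *one* linear condition per rule. Lovett and Srinivasan [15] treat constant-depth circuits with a sublinear number of symmetric gates.

The following example shows why two standard methods do not apply directly.

**Example 1.** The body "at least $r$ inputs are true, and not at least $r+1$" fixes the number of true inputs. Parity therefore needs only $\lceil n/2\rceil$ rules, and random restrictions cannot turn all small rule sets into shallow decision trees. On the other hand, set disjointness is a single body, so a body can have linear communication complexity.

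We will see that, after a random restriction, a body is determined by a few of its sums followed by a shallow decision tree. The main step is to bound the probability that an input lies near $k$ independent facets of a polytope at once. For $k=1$, this is the subject of Nazarov's Gaussian estimate [19], and of work on the cube by Kane [14] and by O'Donnell, Servedio and Tan [21]. We need a probability that is exponentially small in $k$.

Several ingredients are borrowed. Pushing boundary points outwards goes back to Nazarov. The injectivity of the identity plus a subgradient is standard in monotone operator theory [17]. Lindeberg's replacement method was applied to polytopes by Harsha, Klivans and Meka [11] with additive error, whereas we need multiplicative error. Servedio and Tan [22] split low-weight polytopes into regular halfspaces and a narrow CNF. We make a related split modulo a few linear forms.

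## 3. Preliminaries

### 3.1. General

Input vectors belong to $\{-1,1\}^n$, with $1$ meaning *true*. We write $\mu$ for the uniform measure. A *rectangle* is a product set $U\times V$.

A *$p$-random restriction* is obtained by drawing a uniform input vector $X$ and, independently, a set $S$ containing each input independently with probability $p$. The inputs in $S$ are *free*. A *completion* is a vector that agrees with $X$ outside $S$.

**Theorem 2** (Håstad [12]; see [20, Section 4.4]). *If the clauses of a CNF have at most $w$ literals, the probability that its $p$-random restriction has decision tree depth at least $D$ is at most $(5pw)^D$.*

**Lemma 3.** *If $U,V\subseteq\{-1,1\}^\ell$ are at Hamming distance at least $t$, then $\mu(U)\mu(V)\le e^{-t^2/\ell}$.*

**Proof.** Let $a$ be the mean distance from a random vector to $U$. The bounded differences inequality [16] gives $\mu(U)\le e^{-2a^2/\ell}$, which suffices if $a\ge t$. Otherwise, it also gives $\mu(V)\le e^{-2(t-a)^2/\ell}$, and $2a^2+2(t-a)^2\ge t^2$. □

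**Theorem 4** (Forster [8]). *A real matrix whose entries have the signs of a Hadamard matrix of order $N$ has rank at least $\sqrt N$.*

### 3.2. Neural networks and rules

As in [6], neurons use the bipolar sigmoid, and an output is *active* when its activation exceeds a fixed $A_{min}\in(0,1)$. We will specify networks with the sign function instead, making sure that no input potential is ever zero. Multiplying all weights and thresholds by a large constant then gives an equivalent sigmoidal network.

An *M of N condition* says that at least a given number of the literals in a list are true. A literal is an input $x_i$ or its default negation $\sim x_i$. Both the condition and its negation have the form $w\cdot x\le\theta$ with $w\in\{-1,0,1\}^n$. We allow somewhat more.

**Definition 5.** A *$q$-condition* is an inequality $w\cdot x\le\theta$, where $\theta\in\mathbb R$, $w\in\mathbb Z^n$ and all $|w_i|\le q$. A *local test* is any Boolean function of at most $n/q^6$ inputs. A *$q$-body* is a conjunction of at most $2^q$ $q$-conditions and any number of local tests.

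**Definition 6.** A rule $B\to o$ is *sound* if every input satisfying $B$ activates $o$. A rule set *covers* the inputs that satisfy one of its bodies, and is *complete* if it covers all inputs that activate $o$.

A *priority list* is a sequence of rules concluding $o$ or $\neg o$, followed by a default conclusion. The first applicable rule decides. A *weighted vote* concludes $o$ iff $a_0+\sum_r a_rB_r(x)>0$, where the $a_r$ are real and bodies take values in $\{0,1\}$.

The *size* of a collection of rules is its total number of conditions, each rule counting at least once. Thus *M of N* rules of total size at most $2^q$ consist of at most $2^q$ rules with $q$-bodies.

## 4. A switching lemma for *M of N* rules

### 4.1. Corners under Gaussian inputs

Fix affine functions $g_j(x)=u_j\cdot x-t_j$ on $\mathbb R^n$, for $1\le j\le m$, with $\|u_j\|_2\le1$. Fix also an integer $k\ge1$ and $\varepsilon>0$.

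**Definition 7** (*Corners*). A set $J$ of $k$ indices is *independent* if its Gram matrix $G_J=(u_i\cdot u_j)_{i,j\in J}$ has determinant at least $\varepsilon^{2k}$. For $\eta>0$, the *corner set* $C(\eta)$ consists of the points $x$ such that:

(a) $g_j(x)\le\eta$ for all $j$; and

(b) for some independent $J$, $g_j(x)\ge-\eta$ for all $j\in J$.

A union bound over $J$ would lose a factor $m^k$. We use (a) to avoid this loss, by expanding different corners into disjoint regions.

**Proposition 8.** *Let $Z$ be a standard Gaussian vector and $\lambda\ge1$. Then*
$$\Pr[Z\in C(\eta)]\le 5\left(\frac{5k^2\lambda\eta}{\varepsilon^2}\right)^k+2me^{-\lambda^2/2}.$$

**Proof.** We may assume that an independent set exists. Let $C'$ be the part of $C(\eta)$ on which $|u_j\cdot x|\le\lambda$ for all $j$. The rest has probability at most $2me^{-\lambda^2/2}$. Define the convex functions
$$\Phi_J(x)=\frac12\sum_{j\in J}\max\{0,\ g_j(x)+4k\eta\}^2,\qquad \Phi(x)=\max_{J\text{ independent}}\Phi_J(x).$$
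Partition $C'$ into Borel sets $C_J$ according to the first $J$ that attains the maximum.

Let $x\in C_J$. By (b), $\Phi(x)\ge k(4k-1)^2\eta^2/2$. By (a), each index contributes at most $(4k+1)^2\eta^2/2$ to $\Phi_J(x)$. Since
$$k(4k-1)^2-(k-1)(4k+1)^2=8k+1>0,$$
all $k$ contributions are positive. Hence
$$v(x):=\nabla\Phi_J(x)=\sum_{j\in J}(g_j(x)+4k\eta)\,u_j,$$
with coefficients in $(0,5k\eta]$. Put $L=1/(5k^2\lambda\eta)$ and $T(x)=x+Lv(x)$. This map has three properties.

First, $T$ is injective on the whole of $C'$. Indeed, for $x\in C_J$ and $y\in C'$,
$$\Phi(y)\ge\Phi_J(y)\ge\Phi(x)+v(x)\cdot(y-x).$$
Adding the corresponding inequality with $x$ and $y$ exchanged gives $(v(x)-v(y))\cdot(x-y)\ge0$. Therefore $(T(x)-T(y))\cdot(x-y)\ge\|x-y\|_2^2$.

Second, $T$ is affine on $C_J$, with determinant
$$\det\Big(I_n+L\sum_{j\in J}u_ju_j^{\top}\Big)=\det(I_k+LG_J)\ge L^k\varepsilon^{2k}.$$

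Third, $|x\cdot Lv(x)|\le1$ and $\|Lv(x)\|_2\le1$. The Gaussian density at $T(x)$ is therefore at least $e^{-3/2}>1/5$ times the density at $x$.

Changing variables on each $C_J$, we obtain
$$1\ge\sum_J\Pr[Z\in T(C_J)]\ge\tfrac15L^k\varepsilon^{2k}\Pr[Z\in C'].\qquad\square$$

### 4.2. Corners under binary inputs

We now transfer this bound to the cube without losing its exponential decay.

**Proposition 9.** *Assume in addition that $\|u_j\|_\infty\le n^{-1/2}$ for all $j$. Let $n\ge250$ and $0<\beta^3\le\sqrt n/3000$. For a uniform input vector $X$ and any $\eta>0$,*
$$\Pr[X\in C(1/\beta)]\le4\Pr[Z\in C(\eta)]+24m^{k+1}e^{-\beta\eta}.$$

**Proof.** Again we may assume that an independent set exists, so $k\le m$. Put
$$A_J=\sum_{j=1}^me^{\beta g_j}+\sum_{j\in J}e^{-\beta g_j},\qquad F=6m\sum_{J\text{ independent}}\frac1{A_J},\qquad \Psi=\frac1{1+1/F}.$$
At a point of $C(1/\beta)$, some $A_J$ is at most $e(m+k)\le6m$, so $\Psi\ge1/2$. Outside $C(\eta)$, every $A_J$ is at least $e^{\beta\eta}$. As $\Psi\le\min\{1,F\}$, we have
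$$\tfrac12\mathbf 1_{C(1/\beta)}\le\Psi\le\mathbf 1_{C(\eta)}+6m^{k+1}e^{-\beta\eta}.\tag{1}$$
It remains to show that $\mathbb E\Psi(X)\le2\,\mathbb E\Psi(Z)$.

Call a positive smooth function $f$ *$\delta$-tame* if $|\partial_i^rf|\le\delta^rf$ for all $i$ and $r=1,2,3$. Positive constants are $\delta$-tame, and so are positive linear combinations of $\delta$-tame functions. If $f$ is $\delta$-tame, differentiation bounds the first three derivatives of $1/f$ along a coordinate by $\delta/f$, $3\delta^2/f$ and $13\delta^3/f$. Thus $1/f$ is $3\delta$-tame.

The functions $e^{\pm\beta g_j}$ are $\delta_0$-tame, where $\delta_0=\beta/\sqrt n$. Hence $F$ is $3\delta_0$-tame. Write $\Psi=\psi(F)$ with $\psi(s)=s/(1+s)$. Since $|s^r\psi^{(r)}(s)|\le r!\,\psi(s)$ for $s>0$, the chain rule gives the same factors $1$, $3$ and $13$. So $\Psi$ is $\delta$-tame with $\delta=9\beta/\sqrt n$. Our assumptions give $n\delta^3\le0.243$ and $\delta\le1/10$.

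Fix all coordinates but the $i$th, and let $h(s)$ be the resulting value of $\Psi$. Tameness gives $h(0)e^{-\delta|s|}\le h(s)\le h(0)e^{\delta|s|}$, and then
$$\big|h(s)-h(0)-h'(0)s-\tfrac12h''(0)s^2\big|\le\tfrac16\delta^3|s|^3e^{\delta|s|}h(0).$$
The variables $X_i$ and $Z_i$ have the same first two moments. The mean of $|s|^3e^{\delta|s|}$ is below $2$ for $X_i$ and, by Cauchy–Schwarz, below $6$ for $Z_i$. Also $\mathbb Eh(Z_i)\ge0.9\,h(0)$. It follows that
$$\mathbb Eh(X_i)\le(1+2\delta^3)\,\mathbb Eh(Z_i).$$
Replacing the coordinates one at a time gives $\mathbb E\Psi(X)\le e^{2n\delta^3}\mathbb E\Psi(Z)\le2\,\mathbb E\Psi(Z)$. The result follows from (1). □

### 4.3. Simplifying the body of a rule

For integer vectors, distance in the Hamming sense forces a large determinant.

**Lemma 10.** *Let $w_1,\dots,w_k\in\mathbb Z^n$. Suppose that each $w_r$ differs from every vector in the real span of $w_1,\dots,w_{r-1}$ in more than $s$ coordinates. Then their Gram determinant is at least $(s/k)^k$.*

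**Proof.** Take the vectors as rows of a matrix. We choose columns $i_1,\dots,i_k$ in turn, so that the first $r$ rows and the first $r$ chosen columns always have nonzero determinant.

Given $i_1,\dots,i_{r-1}$, a unique vector $e$ in the span of the earlier rows agrees with $w_r$ on these columns. Subtracting $e$ from row $r$ shows that any column in which $w_r$ and $e$ differ can serve as $i_r$. There are more than $s$ such columns.

Hence at least $s^k/k!\ge(s/k)^k$ minors of order $k$ are nonzero integers. By the Cauchy–Binet formula, the Gram determinant is the sum of their squares. □

**Theorem 11** (Switching lemma). *Let $q$ be a sufficiently large integer, $q^{100}\le n\le2^q$ and $p\le q^5/n$. Let $B$ be a $q$-body with conditions $w_j\cdot x\le\theta_j$. With probability at least $1-2^{-4q}$, a $p$-random restriction has the following property.*

*There is a set $J$ of fewer than $q$ conditions such that, for every $b\in\mathbb Z^J$, some decision tree of depth at most $4q^2$ agrees with $B$ on all completions satisfying $w_j\cdot x=b_j$ for every $j\in J$.*

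**Proof.** Put $g_j(x)=(w_j\cdot x-\theta_j)/(q\sqrt n)$, and take
$$k=\lambda=q,\qquad \varepsilon^2=q^{-9},\qquad \eta=q^{-13},\qquad \beta=q^{16}.$$
Propositions 8 and 9 apply, with $m\le2^q$, and give
$$\Pr[X\in C(1/\beta)]\le20(5/q)^q+8\cdot2^qe^{-q^2/2}+24\cdot2^{q(q+1)}e^{-q^3}.\tag{2}$$

We next define a family of CNFs that does not depend on the restriction. Let $|J|<q$. Call a condition $j$ *close to $J$* if
$$w_j=\sum_{i\in J}c_iw_i+s,$$
where the $c_i$ are real and $s$ has at most $n/q^6$ nonzero entries. Fix one such decomposition for each close pair $(j,J)$. For $b\in\mathbb Z^J$ with all $|b_i|\le qn$, let $B_{J,b}$ be the conjunction of the local tests of $B$ and the inequalities
$$s\cdot x\le\theta_j-\sum_{i\in J}c_ib_i\qquad(j\text{ close to }J).\tag{3}$$
Each conjunct depends on at most $n/q^6$ inputs, so $B_{J,b}$ is a CNF of at most that width. Whenever $w_i\cdot x=b_i$ for all $i\in J$, inequality (3) is equivalent to condition $j$.

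There are at most $(1+m(2qn+1))^q\le2^{3q^2}$ pairs $(J,b)$. By Theorem 2, the probability that some restricted $B_{J,b}$ has depth above $4q^2$ is at most $2^{3q^2}(5/q)^{4q^2}\le2^{-q^2}$. By the Chernoff bound, $\Pr[|S|>q^6]\le2^{-q^6}$. These two probabilities and (2) sum to less than $2^{-4q}$. Assume that none of the three events occurs.

If no completion satisfies $B$, there is nothing to prove. Otherwise, note that every completion $x$ has
$$|g_j(x)-g_j(X)|\le2|S|/\sqrt n\le1/\beta.$$
Hence $g_j(X)\le1/\beta$ for all $j$. Call $j$ *tight* if $g_j(X)\ge-1/\beta$. A condition that is not tight holds on every completion.

Starting from $J=\emptyset$, add to $J$ any tight condition that is not close to $J$, for as long as one exists. Suppose that $J$ reaches $q$ elements. By Lemma 10,
$$\det G_J\ge\frac{(n/q^7)^q}{(q^2n)^q}=\varepsilon^{2q}.$$
Then $X\in C(1/\beta)$, contrary to our assumption.

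The process therefore stops with $|J|<q$, and every tight condition is close to $J$. On completions with $w_i\cdot x=b_i$ for all $i\in J$, the body $B$ agrees with $B_{J,b}$, which has the required decision tree. □

## 5. The limits of sound extraction

From now on, $q$ is a sufficiently large odd integer and $n=q^{100}$. We divide the inputs into $\ell=q^3$ groups $I_1,\dots,I_\ell$ of $d=q^{97}$ inputs each.

All our lower bounds use the same *experiment*. Draw a $p$-random restriction $(X,S)$ with $p=q^5/n$. If some group has fewer than two free inputs, the experiment *fails*. Otherwise, call the first two free inputs of $I_a$ by the names $y_a$ and $z_a$, and give all other inputs their values in $X$. Every function of the inputs becomes a function of $(y,z)\in\{-1,1\}^\ell\times\{-1,1\}^\ell$. Conditional on $S$, the fixed values are independent and uniform.

**Corollary 12.** *For each $q$-body $B$, with probability at least $1-2^{-3q}$, the experiment does not fail and the pairs $(y,z)$ satisfying $B$ form a disjoint union of at most $2^{5q^2}$ rectangles.*

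**Proof.** Each group has $q^2$ free inputs on average, so failure has probability at most $\ell e^{-q^2/8}$. Take $J$ from Theorem 11. For $j\in J$, the contributions of $y$ and of $z$ to $w_j\cdot x$ are integers in $[-q\ell,q\ell]$. Specifying all of them partitions the pairs into at most $(2q\ell+1)^{2q}\le2^{q^2}$ rectangles. On each one, $b$ is fixed, and the decision tree splits it into at most $2^{4q^2}$ rectangles on which $B$ is constant. □

For a collection of at most $2^q$ such bodies, we call an outcome *good* if the conclusion holds for all of them. This has probability at least $1-2^{-2q}$.

### 5.1. A single neuron

A decompositional method must at least be able to describe one neuron. Let $\mathcal N_1$ be the neuron with threshold zero that gives weight $2^{a-1}$ to each input in $I_a$. Its potential is always odd. In the terminology of [6], it is a basic neural structure in positive form.

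**Theorem 13.** *$\mathcal N_1$ has no sound and complete set of at most $2^q$ rules with $q$-bodies.*

**Proof.** The neuron is active iff its true inputs have total weight at least $\theta=(d(2^\ell-1)+1)/2$. Condition on a set $S$ for which the experiment does not fail. Let $c_a$ count the true fixed inputs in $I_a$. These are independent binomial variables with parameters $d-2$ and $1/2$. Put
$$c=\sum_{a=1}^{\ell}2^{a-1}c_a,\qquad t=\theta-c.$$
Reading $y$ and $z$ as binary numbers in $[0,2^\ell)$, the neuron is active iff $y+z\ge t$.

We first show that $t\in[2^{\ell-1},2^\ell)$ is not too unlikely. The sum $c'=c-2^{\ell-1}c_\ell$ has variance at most $d\,4^{\ell-1}/12$. By Chebyshev's inequality, $|c'-\mathbb Ec'|\le2^{\ell-1}\sqrt d$ with probability at least $11/12$.

Given such a $c'$, exactly one integer value $v$ of $c_\ell$ puts $t$ in the desired interval. Since $\theta-\mathbb Ec=2^\ell-1/2$, this value satisfies $|v-\mathbb Ec_\ell|\le\sqrt d+1$. By the de Moivre–Laplace theorem, its probability is $\Omega(d^{-1/2})$, and so at least $1/d$.

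Overall, the experiment yields $t\in[2^{\ell-1},2^\ell)$ with probability at least $1/(3d)>2^{-2q}$. If the rule set existed, some such outcome would therefore be good. The set $\{(y,z):y+z\ge t\}$ would then be a union of at most $2^{q+5q^2}$ rectangles.

This set contains the pairs $(i,t-i)$ for $0\le i\le t$. No rectangle inside it contains two of them: for $i<i'$, it would also contain $(i,t-i')$, whose sum is below $t$. At least $2^{\ell-1}=2^{q^3-1}$ rectangles are needed, a contradiction. □

Priorities remove this obstacle. The argument uses the familiar device of truncating the weights, as in [2,9].

**Proposition 14.** *Every neuron with $n$ inputs is equivalent to a priority list of M of N rules of size $n^{O(\log n)}$.*

**Proof.** After negating some inputs, a nonconstant neuron tests $\sum_iw_i\xi_i\ge\theta$ on truth values $\xi_i\in\{0,1\}$. We may take the $w_i$ and $\theta$ to be nonnegative integers below $2^b$, with $b=O(n\log n)$ [18]. Put
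$$s_a=\sum_i\lfloor w_i/2^a\rfloor\xi_i-\lfloor\theta/2^a\rfloor.$$
Then $2^a(s_a-1)<s_0<2^a(s_a+n)$. So level $a$ *decides* the output if $s_a\ge1$, if $s_a\le-n$, or if $a=0$. Level $b$ does not decide, because $s_b=0$.

If level $a+1$ does not decide, then $-2n<s_a\le n$. In that case $s_a$ is determined by its residue modulo $2^r$, where $r=\lceil\log_2 3n\rceil$. This residue is determined by $c_a,\dots,c_{a+r-1}$, where $c_j$ counts the true inputs whose weight has binary digit $j$ equal to one.

For $a=b-1,\dots,0$, in this order, list one rule for each tuple of these counts whose inferred value of $s_a$ decides. Its body fixes the counts with $2r$ conditions. The inferred values are correct down to and including the first deciding level, so the first applicable rule is correct. There are at most $b(n+1)^r$ rules. □

### 5.2. Networks with one hidden layer

With a hidden layer, even very incomplete sound descriptions become large. Let $\chi_a(x)=\prod_{i\in I_a}x_i$. For an even integer $\tau$ with $0\le\tau\le\ell/2$, let $F_\tau(x)$ be true iff $\sum_a\chi_a(x)>-\tau$.

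**Proposition 15.** *$F_\tau$ is computed by a network with a single layer of $n$ hidden neurons. If atoms for hidden neurons are allowed, $n+1$ M of N rules describe it exactly.*

**Proof.** For $1\le r\le d$, let
$$h_{a,r}=\operatorname{sign}\Big(\sum_{i\in I_a}x_i+d+1-2r\Big).$$
This neuron is active iff at least $r$ inputs in $I_a$ are true. Since $d$ is odd, $\chi_a=\sum_r(-1)^{r+1}h_{a,r}$. The output neuron has the odd potential $\tau+\sum_{a,r}(-1)^{r+1}h_{a,r}$. All connection weights are $\pm1$, so each neuron is one *M of N* rule. □

The function $F_0$ is true on half of the inputs. For $\tau\ge\ell/3$, Hoeffding's inequality shows that $F_\tau$ is false on a fraction at most $e^{-\ell/18}$.

**Lemma 16.** *If the experiment does not fail, every rectangle on which $F_\tau$ is constant has measure at most $e^{-\ell/16}$.*

**Proof.** We have $\chi_a=s_ay_az_a$ for fixed signs $s_a$. If $F_\tau$ is true on $U\times V$, more than $\ell/4$ of these products equal $1$ for every pair. So $U$ is at distance more than $\ell/4$ from $\{(-s_az_a)_a:z\in V\}$. If $F_\tau$ is false there, $U$ is at distance at least $\ell/2$ from $\{(s_az_a)_a:z\in V\}$. In both cases, apply Lemma 3. □

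**Theorem 17** (Cost of soundness). *If $F_\tau$ is constant on the inputs satisfying a $q$-body $B$, then $\mu(B)\le2^{-2q}$. Hence any set of at most $2^q$ sound rules with $q$-bodies covers a fraction at most $2^{-q}$ of the inputs.*

**Proof.** A uniform input can be generated by running the experiment and then choosing the remaining inputs uniformly. Except with probability $2^{-3q}$, the body becomes a union of at most $2^{5q^2}$ rectangles, and $F_\tau$ is constant on each. By Lemma 16,
$$\mu(B)\le2^{-3q}+2^{5q^2}e^{-q^3/16}\le2^{-2q}.\qquad\square$$

For $\tau\ge\ell/3$, this confirms the suspicion of [6] in the worst case. One unsound fact is correct on almost every input, while exponentially many sound rules explain almost none.

**Theorem 18.** *$F_\tau$ is not computed by any priority list of at most $2^q$ rules with $q$-bodies.*

**Proof.** On a good outcome, such a list becomes a list of $L\le2^{q+5q^2}+1$ rectangles, the last being the whole space. We use the deletion argument of [3,13].

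Start with $U=V=\{-1,1\}^\ell$ and examine the rectangles $U'\times V'$ in order. If one of $U\cap U'$ and $V\cap V'$ has measure below $1/(2L)$, delete it from $U$ or $V$, respectively, and continue. Otherwise stop.

The sets $U$ and $V$ retain measure at least $1/2$, so we stop at the last rectangle at the latest. The rectangle $(U\cap U')\times(V\cap V')$ then misses all earlier ones, so $F_\tau$ is constant on it. Its measure is at least $1/(4L^2)>e^{-q^3/16}$, contradicting Lemma 16. □

### 5.3. Weighted votes of rules

A weighted vote of the hidden conditions computes $F_\tau$, so here we need another layer. Let $\pi_a\in\{0,1\}$ be the parity of the number of true inputs in $I_a$, and let
$$H=\pi_1\pi_2\oplus\pi_3\pi_4\oplus\cdots\oplus\pi_{\ell-2}\pi_{\ell-1}.$$

**Theorem 19.** *$H$ is computed by a network with two hidden layers and $O(n)$ neurons, but not by any weighted vote of at most $2^q$ rules with $q$-bodies.*

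**Proof.** We have $\pi\pi'=(\pi+\pi'-(\pi\oplus\pi'))/2$. As in Proposition 15, each parity on the right is an affine function of neurons of the form "at least $r$ of these inputs". The number of products equal to $1$ is therefore affine in $O(n)$ such neurons. A second layer compares this number with each half-integer in its range, and the output takes an alternating sum.

Suppose that a vote computes $H$. By slightly lowering $a_0$, we may assume that its total is never zero. On a good outcome, the totals form a matrix, indexed by $y$ and $z$, of rank at most $2^{q+5q^2}+1$.

Let $y_a$ vary only for odd $a<\ell$, and $z_a$ only for even $a$. Up to permutations and an overall sign, this submatrix has the sign pattern of inner product modulo two on $(\ell-1)/2$ bits, which is a Hadamard matrix. By Theorem 4, its rank is at least $2^{(q^3-1)/4}$, a contradiction. □

## 6. Conclusion

We have seen that sound *M of N* descriptions over the inputs can be exponentially large for a single neuron if they must be complete. For a network with one hidden layer, they can be exponentially large even if they need cover only a constant fraction of the inputs. Priorities repair the first case but do not give a small exact description in the second. Proposition 15 and Theorem 17 together locate the cost: it can arise entirely from eliminating the atoms of hidden neurons.

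The results concern worst-case networks, and say nothing about how often training produces them. We have not tried to optimize the exponent $1/100$. The restriction to small integer coefficients matters more, since the proof of Theorem 11 needs the determinant of Lemma 10 to remain large after normalization. We do not obtain exponential bounds for conditions with arbitrary polynomial or real coefficients. Doing so appears to require a corner estimate that handles several scales of weights at once.
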